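\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\WS}{W_{\mathcal{S},2}}
\newcommand{\Pac}{\mathcal{P}_{ac,2}(\R^d)}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Rigidity of No-Collision Transportation Maps in Manifold Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negrini and Nurbekyan proved that, on translations and dilations of a probability measure, the no-collision distance equals both the Wasserstein distance and a Euclidean distance between parameters. We determine how far these two equalities extend. If one of two densities is positive on a convex domain and vanishes elsewhere, their no-collision and Wasserstein distances agree if and only if they differ by a coordinatewise monotone map. This holds in every dimension and needs no regularity. Next, a family of affine images of a measure that is isometric to a convex set must consist of translations and dilations of one of its members. Finally, a connected family of planar convex shapes embeds isometrically in a Euclidean space of some finite dimension if and only if it consists of translations and dilations of one shape. In particular, the rotations of a convex shape other than a disk embed in no such space. Previously, only an isometry between rotated ellipses and a planar circle had been ruled out.
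\end{abstract}

\section{Introduction}

Manifold learning looks for a few parameters that explain a large collection of data. Methods such as Multidimensional Scaling (MDS) see the data only through pairwise distances, so the choice of distance decides what they can recover. For images, viewed as probability measures, the Wasserstein distance $W_2$ is a natural but expensive choice. The no-collision distance $\WS$, built on the maps of \cite{NIO}, is a cheap substitute. One halves two measures repeatedly by cuts whose directions follow a fixed schedule $\mathcal S$, and then matches the corresponding pieces.

The main theorems of Negrini and Nurbekyan \cite[Section 4]{NN} give two cases in which the substitute is exact. If $\mu_\theta$ are the translations, or the dilations along the axes, of a compactly supported measure with density bounded above and below, then
\begin{equation}\label{eq:NN}
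\WS(\mu_\theta,\mu_{\theta'})=W_2(\mu_\theta,\mu_{\theta'})=\|\theta-\theta'\|
\end{equation}
for a Euclidean norm on the parameters. They also show that the rotations of an off-center, noncircular ellipse are not isometric to a planar circle \cite[Section 5.3]{NN}. These results leave open which other deformations satisfy either equality in \eqref{eq:NN}. They also leave open whether rotations can be recovered by embedding in more than two dimensions. We prove three theorems on these questions.

The first, Theorem~\ref{thm:exact}, characterizes the equality $\WS(\mu,\nu)=W_2(\mu,\nu)$. If $\mu$ lives on a convex domain and has a positive density there, equality holds exactly when $\nu$ is the image of $\mu$ under a map $(T_1(x_1),\dots,T_d(x_d))$ with nondecreasing components. Thus \eqref{eq:NN} extends to an infinite-dimensional family of nonlinear deformations, and to nothing else. Sufficiency is elementary, and the substance of the theorem is necessity.

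The second, Theorem~\ref{thm:affine}, is a converse to the isometry in \eqref{eq:NN}. If a family of affine images of a measure is $\WS$-isometric to a convex parameter set, then its members are translations and dilations of each other. The density only has to be positive on some ball, and the affine maps may depend on the parameter in any way.

The third, Theorem~\ref{thm:shapes}, treats planar convex shapes and allows arbitrary deformations, curved embeddings, and any target dimension. A connected family of such shapes embeds isometrically in some $\R^N$ if and only if it consists of translations and dilations of one shape. Consequently, no arc of rotations of a convex shape other than a disk is recovered exactly by MDS, whatever the embedding dimension.

Section~\ref{sec:prior} reviews earlier work, and Section~\ref{sec:prelim} collects definitions and tools. The first two theorems are proved in Section~\ref{sec:coord}, and the third in Section~\ref{sec:shapes}.

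\section{Prior work}\label{sec:prior}

Hamm, Henscheid, and Kang \cite{HHK} proved that $W_2$ recovers translations and dilations, and they studied rotations numerically. Hamm and Korzeniowski \cite{HK} gave bounds for $W_2$ between rotated and other affine copies of a measure. The optimality of coordinatewise monotone maps for $W_2$ is classical; see \cite{CRT} and \cite[Proposition 1.1]{AJ}. De Lara and Ganassali \cite{DG} compare optimal maps with Knothe--Rosenblatt and quantile-preserving maps, which is a question of the same kind as our first one.

No-collision maps are due to Nurbekyan, Iannantuono, and Oberman \cite{NIO}, who observed numerically that they are often close to optimal. Genest, Bonneel, Nivoliers, and Coeurjolly \cite{BSP} lower the cost by merging several such matchings. Zhang, Wang, and Zhang \cite{ZWZ} write the distance as an $L^2$ distance between parametrizations by binary addresses and study its empirical version. Wang, Huang, Zhu, and Meng \cite{WHZM} use such parametrizations for barycenters. They show that the parametrizations are closed under convex combinations and that the distance dominates $W_2$, with equality on the line. We use both the parametrization and this convexity. That median partitions shrink to points and commute with increasing changes of the coordinates is familiar from median trees \cite[Chapter 20]{DGL}.

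To our knowledge, \cite{NN} remains the closest work, and no characterization of either equality in \eqref{eq:NN} was known for $d\ge2$.

\section{Preliminaries on optimal and no-collision maps}\label{sec:prelim}

\subsection{Optimal transportation}

Let $d\ge2$, and let $\Pac$ be the set of probability measures on $\R^d$ with a density and a finite second moment. We write $T\sharp\mu$ for a pushforward, $\mu^i$ for the $i$th marginal, and $\odot$ for the coordinatewise product. For $\mu,\nu\in\Pac$,
\[
W_2^2(\mu,\nu)=\min_{T\sharp\mu=\nu}\int|T(x)-x|^2\,d\mu(x).
\]

\begin{theorem}[Brenier \cite{Brenier}]
The minimizer is unique $\mu$ a.e., and it is the only map sending $\mu$ to $\nu$ of the form $\nabla\phi$ with $\phi$ convex.
\end{theorem}

We call $\phi$ a Brenier potential.

\begin{theorem}[Alexandrov; see {\cite[Chapter 14]{Villani}}]
Let $\psi$ be finite and convex on a convex open set. Its distributional Hessian is a symmetric matrix of Radon measures. If $H$ is the density of its absolutely continuous part, then for a.e.\ $y$
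\begin{equation}\label{eq:alex}
\sup_{v\in\partial\psi(q)}|v-\nabla\psi(y)-H(y)(q-y)|=o(|q-y|)\quad\text{as }q\to y.
\end{equation}
\end{theorem}

\subsection{No-collision transportation maps}

A \emph{word} is a finite binary sequence $b$, of length $|b|$. Its children are $b0$ and $b1$, and its descendants are the words extending it, including $b$. An \emph{address} is an element $\omega$ of $\A=\{0,1\}^{\mathbb N}$, and $\omega|n$ is its prefix of length $n$. We give $\A$ the fair coin measure $\PP$, with expectation $\E$.

A \emph{slicing schedule} $\mathcal S$ assigns to each word a direction $i(b)\in\{1,\dots,d\}$, so that every direction occurs infinitely often along every address. These are the schedules of the dilation and rotation theorems in \cite{NN}. The \emph{cells} of $\mu\in\Pac$ are the boxes
\[
\Omega^\mu_\emptyset=\R^d,\qquad
\Omega^\mu_{b0}=\Omega^\mu_b\cap\{x_{i(b)}\le h^\mu_b\},\qquad
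\Omega^\mu_{b1}=\Omega^\mu_b\cap\{x_{i(b)}>h^\mu_b\},
\]
where the \emph{cut} $\{x_{i(b)}=h_b^\mu\}$ halves the mass of $\Omega_b^\mu$. Another choice of medians changes the cells only by $\mu$-null sets. Each cut passes through the interior of its cell, which gives the following fact.
\begin{itemize}
\item[(F)] Whether $\Omega_b^\mu$ is bounded on a given side, and whether a given face lies on the cut of a given ancestor, does not depend on $\mu$.
\end{itemize}
Let $\alpha_\mu(x)$ be the address formed by the cells containing $x$. Then $\alpha_\mu\sharp\mu=\PP$.

\begin{lemma}\label{lem:param}
For $\PP$ a.e.\ $\omega$, the closures of the cells $\Omega^\mu_{\omega|n}$ shrink to a point $X_\mu(\omega)$. Moreover, $X_\mu(\alpha_\mu(x))=x$ for $\mu$ a.e.\ $x$, and $X_\mu\sharp\PP=\mu$.
\end{lemma}

\begin{proof}
Fix $i$. Let $\ell_n$ be the length of the image under $\arctan$ of the $i$th factor of $\Omega^\mu_{\omega|n}$, and let $N_n$ count the cuts in direction $i$ among the first $n$. Then $2^{N_n}\ell_n$ is a nonnegative martingale, so it is a.s.\ bounded and $\ell_n\to0$ a.s. Since $\alpha_\mu\sharp\mu=\PP$, the cells containing $x$ shrink to $x$ for $\mu$ a.e.\ $x$. All the claims follow.
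\end{proof}

The \emph{no-collision map} is $t_\mu^\nu=X_\nu\circ\alpha_\mu$. It sends $\mu$ to $\nu$. Up to null sets it is the only map sending every $\Omega_b^\mu$ into $\Omega_b^\nu$, so it agrees with the map of \cite{NIO,NN} on the measures considered there. The \emph{no-collision distance} is
\begin{equation}\label{eq:hilbert}
\WS(\mu,\nu)=\|t_\mu^\nu-\mathrm{id}\|_{L^2(\mu)}=\|X_\mu-X_\nu\|_{L^2(\PP)}.
\end{equation}

\subsection{Differentiation along partitions}

Cells can be arbitrarily elongated, so we differentiate measures by the martingale method.

\begin{lemma}\label{lem:diff}
Let $\rho\ge0$ and $m$ be finite Borel measures on a Borel subset of a Euclidean space, with $m$ possibly signed. Take finite Borel partitions of this set, each refining the previous one, and let $P_n(x)$ be the piece containing $x$. If $\operatorname{diam}P_n(x)\to0$ for $\rho$ a.e.\ $x$, then $m(P_n(x))/\rho(P_n(x))$ converges $\rho$ a.e.\ to the density of the $\rho$-absolutely continuous part of $m$.
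\end{lemma}

\begin{proof}
By the martingale differentiation theorem \cite[Section 4.3]{Durrett}, the ratios converge to the corresponding density for the restrictions of $m$ and $\rho$ to the $\sigma$-algebra $\mathcal F$ generated by the partitions. The set $G$ where the diameters tend to zero belongs to $\mathcal F$ and has full $\rho$-measure. For open $O$, the set $G\cap O$ is the intersection of $G$ with the union of the pieces contained in $O$. Hence $\mathcal F$ contains all Borel subsets of $G$, and the two densities agree $\rho$ a.e.
\end{proof}

\section{Coordinatewise and affine manifolds}\label{sec:coord}

\subsection{Coordinatewise manifolds}

Given $\mu$, we call $T(x)=(T_1(x_1),\dots,T_d(x_d))$ \emph{coordinatewise} if each $T_i$ is nondecreasing on an interval of full $\mu^i$-measure. We begin with the easy direction, which contains \eqref{eq:NN}.

\begin{proposition}\label{prp:suff}
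Let $T,T'$ be coordinatewise, and assume that $\mu$, $\nu=T\sharp\mu$, and $\nu'=T'\sharp\mu$ belong to $\Pac$. Then, for every schedule, $t_\mu^\nu=T$ and
\[
\WS(\nu,\nu')=W_2(\nu,\nu')=\|T-T'\|_{L^2(\mu)}.
\]
\end{proposition}

\begin{proof}
Work modulo $\mu$-null sets, and suppose that $T^{-1}(\Omega_b^\nu)=\Omega_b^\mu$. Both $T^{-1}(\Omega_{b0}^\nu)$ and $\Omega_{b0}^\mu$ are intersections of $\Omega_b^\mu$ with a lower half-space in direction $i(b)$. They are nested and have equal mass, so they coincide. By induction $t_\mu^\nu=T$, that is, $X_\nu=T\circ X_\mu$. Hence $\WS(\nu,\nu')=\|T-T'\|_{L^2(\mu)}$. Monotone couplings on the line are optimal, so
\[
\|T-T'\|^2_{L^2(\mu)}=\sum_iW_2^2(\nu^i,\nu'^i)\le W_2^2(\nu,\nu')\le\WS^2(\nu,\nu').\qedhere
\]
\end{proof}

The converse rests on a local statement.

\begin{proposition}\label{prp:local}
Assume that $\mu,\nu\in\Pac$ and $\WS(\mu,\nu)=W_2(\mu,\nu)$. Let $\phi$ be a Brenier potential, and let $U$ be an open set on which the density of $\mu$ is positive a.e. Then $\partial_i\partial_j\phi=0$ in the sense of distributions on $U$ for all $i\ne j$.
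\end{proposition}

\begin{proof}
By uniqueness $t_\mu^\nu=\nabla\phi$ a.e.\ in $U$. The convex function $\phi$ is finite a.e.\ in $U$, hence everywhere in $U$. We may assume that $(i,j)=(1,2)$ and that $U=V\times Z$ is an open box with $V\subset\R^2$.

\emph{Step 1: reduction to the plane.} For $z\in Z$ put $\psi=\phi(\cdot,z)$ and $R_b=\{y\in\R^2:(y,z)\in\Omega_b^\mu\}$. Let $R'_b$ be the closure of the projection of $\Omega_b^\nu$ on the first two coordinates. We keep only the words with $R_b\neq\emptyset$. For each $n$, the rectangles $R_b$ with $|b|=n$ partition the plane. Two such words first differ at a cut in direction $1$ or $2$, so the corresponding $R'_b$ have disjoint interiors.

By Fubini's theorem and Lemma~\ref{lem:param}, a.e.\ $z$ has two properties. The rectangles containing $y$ shrink to $y$ for a.e.\ $y\in V$, and
\begin{equation}\label{eq:incl}
\nabla\psi\in R_b'\quad\text{a.e.\ in }R_b\cap V,\ \text{for every }b.
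\end{equation}
It suffices to show that the measure $m=\partial_1\partial_2\psi$ vanishes on $V$ for every such $z$.

\emph{Step 2: the absolutely continuous part.} Take $y\in V$ at which \eqref{eq:alex} holds and the rectangles shrink. After exchanging the axes if necessary, infinitely many of these rectangles have height $\ell$ at least as large as their width. The left edge of such a rectangle lies on the cut of an ancestor $c$. Let $q,q'$ be two points in the relative interior of this edge with $|q-q'|=\ell/2$. Near either point, \eqref{eq:incl} gives $\partial_1\psi\le h_c^\nu$ a.e.\ to the left of the cut and $\partial_1\psi\ge h_c^\nu$ a.e.\ to its right.

The subdifferential is locally bounded and has a closed graph and convex values. Therefore both $\partial\psi(q)$ and $\partial\psi(q')$ contain a vector with first coordinate $h_c^\nu$. Subtracting the expansions \eqref{eq:alex} at $q$ and $q'$ gives $|H_{12}(y)|\ell/2=o(\ell)$. Since $H$ is symmetric, the exchange of axes is harmless, and $H_{12}=0$ a.e.

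\emph{Step 3: the whole measure.} As $\psi$ is continuous, the $m$-measure of an axis-parallel rectangle, with or without its edges, is the alternating sum of the values of $\psi$ at the vertices. Fix a compact rectangle $Q\subset V$ and a compact rectangle $B$ containing the values of $\nabla\psi$ on $Q$. Suppose that $R_b\cap Q$ has width $w>0$ and height $v>0$, and that $R'_b\cap B$ has width $w'$ and height $v'$. For a.e.\ $r<r'$,
\[
m([a,a']\times[r,r'])=\int_a^{a'}\big(\partial_1\psi(s,r')-\partial_1\psi(s,r)\big)\,ds.
\]
By \eqref{eq:incl} and continuity, $|m(R_b\cap Q)|\le ww'$. In the same way $|m(R_b\cap Q)|\le vv'$. Multiplying the two bounds gives
\[
m(R_b\cap Q)^2\le|R_b\cap Q|\,|R'_b\cap B|,
\]
which also holds if $R_b\cap Q$ is degenerate.

Let $g_n$ equal $m(R_b\cap Q)/|R_b\cap Q|$ on $R_b\cap Q$, for $|b|=n$. The $R_b'$ have disjoint interiors, so $\int_Qg_n^2\le|B|$ and the $g_n$ are uniformly integrable. By Lemma~\ref{lem:diff} and Step 2, $g_n\to0$ a.e. Thus $m(Q)=\int_Qg_n\to0$. Since $Q$ was arbitrary, $m=0$.
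\end{proof}

\begin{theorem}\label{thm:exact}
Assume that $\mu,\nu\in\Pac$, and that $\mu$ is concentrated on a convex open set $U$ on which its density is positive a.e. The following are equivalent.
\begin{enumerate}
\item $\WS(\mu,\nu)=W_2(\mu,\nu)$ for some schedule.
\item $\WS(\mu,\nu)=W_2(\mu,\nu)$ for every schedule.
\item $\nu=T\sharp\mu$ for a coordinatewise map $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prp:suff}, only the implication from 1 to 3 needs proof. Proposition~\ref{prp:local} shows that, on each open box in $U$, the potential $\phi$ is a sum of convex functions of the separate coordinates. The right derivative $\partial_i^+\phi$ is therefore locally constant on each section $U\cap\{x_i=s\}$. The section is connected, so the derivative has a single value $T_i(s)$ there. The function $T_i$ is locally nondecreasing on an interval, hence nondecreasing, and $\nabla\phi=T$ a.e.\ in $U$.
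\end{proof}

Recall that the \emph{copula} of $\mu$ is its image under $(F_1(x_1),\dots,F_d(x_d))$, where $F_i$ is the distribution function of $\mu^i$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:exact}, $\WS(\mu,\nu)=W_2(\mu,\nu)$ if and only if $\mu$ and $\nu$ have the same copula. For nondegenerate Gaussians, this means that they have the same correlation matrix.
\end{corollary}

\begin{proof}
Let $G_i$ be the distribution function of $\nu^i$. The only nondecreasing map from $\mu^i$ to $\nu^i$ is $G_i^{-1}\circ F_i$, up to null sets. These maps together send $\mu$ to $\nu$ exactly when the copulas agree. For Gaussians they are affine.
\end{proof}

\begin{remark}
Some connectedness is needed in Theorem~\ref{thm:exact}. Let $\mu$ be uniform on the two unit squares centered at $(\pm2,0)$, and raise the right square by $\varepsilon$. If the first cut is vertical, this motion is the no-collision map. It is also the gradient of $|x|^2/2+\varepsilon x_2\chi(x)$, where $\chi$ is a smooth cutoff of the right square. It is therefore optimal for small $\varepsilon$, but it is not coordinatewise.
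\end{remark}

\subsection{Affine manifolds}

We call $\mu$ and $\nu$ \emph{equivalent} if $\nu=(\sigma\odot x+u)\sharp\mu$ for some $\sigma\in(0,\infty)^d$ and $u\in\R^d$. By Proposition~\ref{prp:suff}, the means and standard deviations of the marginals map each equivalence class isometrically onto the convex set $\R^d\times(0,\infty)^d$. The next theorem shows that no other affine deformation behaves in this way.

\begin{theorem}\label{thm:affine}
Assume that the density of $\mu\in\Pac$ is positive a.e.\ on some ball. Let $\Theta$ be a convex set, or a connected open set, in a normed space. For $\theta\in\Theta$ let $\mu_\theta$ be the image of $\mu$ under an invertible affine map. If, for some schedule,
\[
\WS(\mu_\theta,\mu_{\theta'})=\|\theta-\theta'\|,\qquad\forall\,\theta,\theta'\in\Theta,
\]
then all the measures $\mu_\theta$ are equivalent.
\end{theorem}

\begin{proof}
Any two parameters are joined by a polygonal path. So it suffices to treat the measures $\nu_s$, $s\in[-1,1]$, along one segment. By \eqref{eq:hilbert} and the equality case of the triangle inequality in $L^2$, we have $X_{\nu_s}=X_s:=X_0+sY$ for some $Y$. Subtracting the means preserves this form. We may thus assume that $\E X_s=0$ and $\nu_s=A_s\sharp\nu_0$ with $A_s$ linear and invertible.

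Define $X_s$ by the same formula for all real $s$, and put $\Sigma_s=\E[X_sX_s^\top]$ and $D(s)=\det\Sigma_s$. Then $D$ is a polynomial, and $D(s)=(\det A_s)^2D(0)>0$ on $[-1,1]$.

\emph{Step 1: all zeros of $D$ are real.} Let $\Omega_b^s$ be the boxes with cuts at
\[
h_b^s=\tfrac{1-s}{2}\,h_b^{\nu_{-1}}+\tfrac{1+s}{2}\,h_b^{\nu_1}.
\]
By (F), $X_s(\omega)$ lies in the closure of $\Omega^s_{\omega|n}$ a.s. Since $\nu_s$ has a density, $\nu_s(\Omega_b^s)=2^{-|b|}$, so these boxes are cells of $\nu_s$. Their edge lengths are positive and affine in $s$. For bounded cells this gives
\[
|\Omega_b^s|=|\Omega_b^0|\prod_{i=1}^d(1+s\lambda_{b,i}),\qquad|\lambda_{b,i}|\le1.
\]
For unbounded cells we put $\lambda_{b,i}=0$.

Let $f_s$ be the density of $\nu_s$, and fix $|s|<1$. Lemma~\ref{lem:diff}, applied to Lebesgue measure on large balls, gives $2^n|\Omega^s_{\omega|n}|\to1/f_s(X_s(\omega))$ a.s. Hence, a.s.\ and boundedly,
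\begin{equation}\label{eq:log}
\sum_i\log(1+s\lambda_{\omega|n,i})\longrightarrow\log f_0(X_0)-\log f_s(X_s).
\end{equation}
The variables $\log f_0(X_0)$ and $\log f_s(X_s)+\log|\det A_s|$ have the same law and a bounded difference. That difference has mean zero, as one sees by truncating both variables at $\pm k$ and using dominated convergence.

Let $\rho$ be a weak limit point of the measures $\sum_i\operatorname{Law}(\lambda_{\omega|n,i})$ on $[-1,1]$. Taking expectations in \eqref{eq:log} gives
\[
\int\log(1+s\lambda)\,d\rho(\lambda)=\frac12\log\frac{D(s)}{D(0)},
\quad\text{so}\quad
\frac{D'(s)}{D(s)}=2\int\frac{\lambda\,d\rho(\lambda)}{1+s\lambda}
\]
for $s\in(-1,1)$. The last integral is holomorphic on the connected open set $(\C\setminus\R)\cup(-1,1)$. Thus $D$ has no zeros there.

\emph{Step 2: the no-collision map is linear.} Consider
\[
k_s(\omega,\omega')=X_s(\omega)^\top\Sigma_s^{-1}X_s(\omega').
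\]
This is a rational function of $s$ whose poles lie among $\infty$ and the zeros of $D$. For real $s$ with $D(s)\neq0$, the variable $k_s(\omega,\omega)$ is nonnegative and has mean $d$. By Step 1, each possible pole is a limit of such $s$. Fatou's lemma then shows that $k_s(\omega,\omega)$ a.s.\ has no pole, so it is constant in $s$. By the Cauchy--Schwarz inequality, $k_s(\omega,\omega')$ is bounded for real $s$, so it is constant too.

Now $k_s$ is the kernel of the orthogonal projection of $L^2(\PP)$ onto the span of the coordinates of $X_s$. This span is therefore the same for all $s\in[-1,1]$. Hence $X_s=M_sX_0$ for an invertible matrix $M_s$, and $t_{\nu_0}^{\nu_s}(x)=M_sx$.

\emph{Step 3: the matrix is diagonal.} Fix $i$. By Lemma~\ref{lem:param}, some cell $\Omega_b^0$ with $i(b)=i$ lies in a ball where $f_0>0$ a.e. The affine function $(M_sx)_i-h_b^s$ is nonpositive on $\Omega_{b0}^0$ and nonnegative on $\Omega_{b1}^0$. It is not constant, so it is a positive multiple of $x_i-h_b^0$. Thus $M_s$ is diagonal with positive entries.
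\end{proof}

\begin{remark}
Theorem~\ref{thm:affine} has no analogue for $W_2$. For any symmetric matrix $M$, the measures $(x+sMx)\sharp\mu$ with $|s|$ small form a $W_2$-geodesic.
\end{remark}

\section{Manifolds of convex shapes and rotation manifolds}\label{sec:shapes}

In this section $d=2$ and the schedule is fixed but arbitrary. A \emph{convex body} is a compact convex set $K$ with nonempty interior $K^\circ$. We identify it with its uniform probability measure. Put $K_b=K^\circ\cap\operatorname{int}\Omega_b^K$. The \emph{chord} $I_b$ is the open segment in which the cut of $b$ meets $K_b$. We call the word $b$, and its cell, \emph{inner} if $\Omega_b^K\subset K$.

We first show that a finite-dimensional family with many shapes contains two whose inner cells differ by only finitely many stretching factors. A maximum principle then shows that there is just one factor.

\subsection{Finite-dimensional families}

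\begin{lemma}\label{lem:mesh}
We have $\max_{|b|=n}\operatorname{diam}K_b\to0$. Consequently $X_K$ may be taken continuous on $\A$. If $C\subset K^\circ$ is compact, every sufficiently long word whose closed cell meets $C$ is inner.
\end{lemma}

\begin{proof}
Suppose that one half of $K_b$ has $r$ times the extent of $K_b$ in direction $i(b)$. That half contains a copy of $K_b$ scaled by $r$ about an extreme point, so $r^2\le1/2$. The diameters therefore decrease to zero along every address. The convergence is uniform by Dini's theorem, and we let $X_K(\omega)$ be the limit point. If the closed cell of $b$ meets $C$ and $\operatorname{diam}K_b<\operatorname{dist}(C,\partial K)$, then $K_b$ is both open and closed in $\operatorname{int}\Omega_b^K$. The two sets then coincide.
\end{proof}

\begin{lemma}\label{lem:algebra}
Let $\mathcal M$ be an uncountable family of convex bodies such that the functions $X_K$, $K\in\mathcal M$, span a finite-dimensional space $E$. Then there are distinct $K,K'\in\mathcal M$ with the same inner words, such that the ratio of the widths of $\Omega_b^{K'}$ and $\Omega_b^K$ takes finitely many values over the inner words $b$.
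\end{lemma}

\begin{proof}
The elements of $E$ are continuous, so their coordinates at a fixed address are linear forms on $E$. We first express the property of being inner by linear equations.

Let $b$ have a bounded cell. Let $U_b$ be the function of Lemma~\ref{lem:mesh} for the unit square and the schedule $c\mapsto i(bc)$. The map $\omega\mapsto X_K(b\omega)$ has the uniform law on $K_b$. So $K_b$ is an axis-parallel rectangle if and only if
\begin{equation}\label{eq:rect}
X_K(b\,\cdot)\in\{\sigma\odot U_b+u:\ \sigma,u\in\R^2\}.
\end{equation}
In that case $X_K(b00\cdots)$ and $X_K(b11\cdots)$ are its lower left and upper right vertices. Let $c$ be the ancestor whose cut contains the left edge of $\Omega_b^K$. The rectangle $K_b$ reaches this cut if and only if
\begin{equation}\label{eq:reach}
X_K(b00\cdots)_1=X_K(b'11\cdots)_1\quad\text{for some descendant $b'$ of $c0$}.
\end{equation}
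Indeed, $h_c^K$ lies between the two numbers. By Lemma~\ref{lem:mesh}, applied at a point of $I_c$, the second number equals $h_c^K$ for some inner $b'$. The other three edges give similar conditions, and $b$ is inner exactly when these four conditions and \eqref{eq:rect} hold. Hence $b$ is inner for $K$ if and only if $X_K$ lies in a certain countable union of linear subspaces of $E$.

Associate with each uncountable subfamily the ideal of complex polynomials on $E$ that vanish on it. The polynomial ring $\C[E]$ is Noetherian, so some uncountable subfamily $\mathcal G$ has an ideal $J$ that is maximal among these. A polynomial that vanishes on uncountably many members of $\mathcal G$ then belongs to $J$. This has two consequences. First, $\C[E]/J$ is an integral domain. Second, each word is inner either for all members of $\mathcal G$ or for at most countably many. After discarding countably many members, all have the same inner words.

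For an inner word $b$, define linear forms $w_b,v_b$ on $E$ by
\[
(w_b(X),v_b(X))=X(b11\cdots)-X(b00\cdots).
\]
At $X_K$ they give the width and height of $\Omega_b^K$, so $2^{|b|}w_bv_b$ takes the value $|K|$. The class $a$ of $2^{|b|}w_bv_b$ in $\C[E]/J$ is therefore nonzero and independent of $b$.

We finish with the standard argument behind Hopf's lemma on bilinear maps without zero divisors. Let $V\subset\C[E]/J$ be the image of the complex linear forms, and consider the algebraic set
\[
\mathcal Z=\{([w],[v])\in\mathbf P(V)\times\mathbf P(V):\ wv\in\C a\}.
\]
Choose a linear functional $\varphi$ with $\varphi(a)=1$. There are no zero divisors, so $\varphi(wv)\neq0$ on $\mathcal Z$. The image of $\mathcal Z$ under the Segre embedding thus misses a hyperplane. A complex projective algebraic set of positive dimension meets every hyperplane \cite[Theorem I.7.2]{Hartshorne}, so $\mathcal Z$ is finite. For any two remaining members $K,K'$, the ratio $w_b(X_{K'})/w_b(X_K)$ depends only on $[w_b]\in\mathbf P(V)$. It therefore takes finitely many values.
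\end{proof}

\subsection{A maximum principle}

\begin{proposition}\label{prp:max}
Assume that the convex bodies $K,K'$ have the same inner words, and that the ratio $\lambda_b$ of the widths of $\Omega_b^{K'}$ and $\Omega_b^K$ takes finitely many values over these words. Then $K$ and $K'$ are equivalent.
\end{proposition}

\begin{proof}
Dilate $K'$ vertically so that $|K'|=|K|$. The ratio of the heights of corresponding inner cells is then $1/\lambda_b$. Descendants of an inner word have the same ratio, so the $\lambda_b$ define a function $\lambda$ on $K^\circ$. We call $b$ \emph{good} if $\lambda$ is constant on $K_b$, and \emph{bad} otherwise. The constant is the \emph{value} of a good word. The \emph{sides} of $b$ are the intersections of the open edges of $\Omega_b^K$ with $K^\circ$. To \emph{touch} means to share a segment of positive length.

\emph{Step 1: averaging along chords.} Fix a word $c$ and one of its children. Take the maximal inner cells, among the descendants of this child, that have an edge on the cut of $c$. By Lemma~\ref{lem:mesh}, their edges tile $I_c$ up to a countable set. By (F), the same words tile the chord $I'_c$ of $K'$. For a horizontal chord this gives
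\begin{equation}\label{eq:chord}
\int_{I_c}\lambda^-=|I'_c|=\int_{I_c}\lambda^+,
\end{equation}
where $\lambda^\pm$ are the values of $\lambda$ on the two sides. For a vertical chord the same holds with $1/\lambda$ in place of $\lambda$. In particular, two good siblings have the same value. Hence:
\begin{itemize}
\item[(B)] Every bad word has a bad child.
\end{itemize}
In each step below we work among the descendants of a fixed word $b_*$, and $\Lambda$ is the maximum of $\lambda$ on $K_{b_*}$. A side of $b$ is \emph{tight} if every inner descendant of $b$ touching it has value $\Lambda$. From \eqref{eq:chord} we get:
\begin{itemize}
\item[(T)] A chord that is tight for one child is tight for the other.
\end{itemize}
We only use that $\Lambda$ is an extreme value, so we may reflect or exchange the axes freely.

\emph{Step 2: monotone words are good.} Call $b$ \emph{monotone} if, after reflections, $\Omega_b^K$ has a lower left vertex $p$ with the following property: for every $x\in K^\circ$ in the closed cell, the closed rectangle with opposite vertices $p,x$ lies in $K^\circ$. Then $p\in K^\circ$, and all descendants of $b$ are monotone. Let $b_*$ be monotone. We prove three claims.

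\emph{(a) If the left and bottom sides of a descendant $b$ are tight, then $\lambda=\Lambda$ on $K_b$.} By symmetry, let the cut of $b$ be vertical. Consider a horizontal segment from the left side of $b$ to $I_b$, at a height where there is no cut. It lies in $K^\circ$ and crosses a finite row of inner cells. Two consecutive cells meet on the cut of their last common ancestor. By (F), the widths of the corresponding cells of $K'$ therefore add up to the width of the left child of $\Omega_b^{K'}$. So $\lambda$ has the same mean on all such segments.

For segments close enough to the bottom side this mean is $\Lambda$. As $\Lambda$ is extreme, $\lambda=\Lambda$ on all of them. Thus $I_b$ is tight for the left child, and by (T) for the right child. Both children now have tight left and bottom sides, and (a) follows by induction.

\emph{(b) A descendant with a tight bottom side, or a tight left side, is good.} Suppose that $b$ is bad and has a tight bottom side. Follow the cells that shrink to its lower left vertex $p$. They are eventually inner, so there is a first good word $g$ among them. It touches the bottom side of $b$, so its value is $\Lambda$. By (B) and (T), its sibling $b_1$ is bad and their common chord is tight. If $g$ were a left child, then $b_1$ would have tight left and bottom sides, contrary to (a). So $g$ is a lower child.

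The word $b_1$ is thus bad and has a tight bottom side. Its lower left vertex $p_1$ lies directly above $p$, and $\lambda=\Lambda$ along the left side of $b$ between $p$ and $p_1$. Repeating the argument gives nested bad words $b_k$ whose vertices $p_k$ rise along the left side of $b$. By Lemma~\ref{lem:mesh}, their limit lies on $\partial K$. So the whole left side of $b$ is tight, and (a) gives a contradiction. The case of a tight left side is symmetric.

\emph{(c) The word $b_*$ is good.} If not, some good descendant with value $\Lambda$ has a bad parent. Its sibling $c$ is bad, and their common chord is tight. By (b), this chord is the top or right side of $c$. By symmetry, let it be the top side. The closed left edge $L$ of $\Omega_c^K$ is then a compact subset of $K^\circ$.

Follow the descendants of $c$ that shrink to its upper left vertex. The first good one has value $\Lambda$ and a bad sibling $c_1$. By (T) and (b), it cannot be a left child. So it is an upper child, and $c_1$ has a tight top side and a left edge contained in $L$. Repeating this gives arbitrarily long bad words whose closed cells meet $L$. This contradicts Lemma~\ref{lem:mesh}.

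\emph{Step 3: there are finitely many bad addresses.} Call an address \emph{bad} if all its prefixes are bad. By (B), every bad word extends to a bad address $\omega$, and $P=X_K(\omega)$ lies on $\partial K$.

Each of the four axis-parallel supporting lines meets $K$ in a point or a segment. Let $\mathcal E$ be the finite set formed by these points and the endpoints of these segments. Suppose that $P\notin\mathcal E$. Then, in a small open square $N$ around $P$, all outer normals of $K$ lie in one closed quadrant, say the first. It follows that moving left or down within $N$ from a point of $K^\circ$ does not leave $K^\circ$. Hence $\omega|n$ is monotone as soon as the closure of $K_{\omega|n}$ lies in $N$, contrary to Step 2. So $P\in\mathcal E$. A point lies in at most four closed cells of each length, which proves the claim.

\emph{Step 4: there is no bad address.} Let $\omega$ be bad, and let $s_n$ be the sibling of $b_n=\omega|n$. By Step 3, we can choose $b_*=b_{n_0}$, with $n_0$ as large as we like, so that all $s_n$ with $n>n_0$ are good. Some $s_m$ with $m>n_0$ has value $\Lambda$. We show that $s_n$ has value $\Lambda$ for all large $n$. Then $b_n$ is good for large $n$, which is a contradiction.

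By symmetry, assume that $P=X_K(\omega)\in\mathcal E$ is a highest point of $K$. At a horizontal cut, $s_n$ is then always the lower child.

Suppose first that $P$ is neither a leftmost nor a rightmost point of $K$. For $n_0$ large, each $K_{b_n}$ with $n\ge n_0$ is the region between its bottom side and the graph of a concave function. So $s_{n+1}$ always touches the bottom side of $b_n$. At a horizontal cut it also touches every nonempty vertical side of $b_n$.

By (T), $b_m$ has a nonempty tight side. If this side is vertical, then each subsequent vertical cut either keeps it or removes it together with a sibling of value $\Lambda$. In the second case (T) supplies a new tight vertical side. The sibling at the next horizontal cut therefore has value $\Lambda$. In all cases some $b_n$ has a tight bottom side. From then on, by (T), every sibling has value $\Lambda$ and every bottom side is tight.

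In the remaining case we may assume that $P$ is also a rightmost point. Then $s_n$ is always the left or lower child. The normal cone at $P$ contains the first quadrant and contains no line. Hence no outer normal near $P$ has two negative coordinates. A half-plane with such a normal is closed under the coordinatewise minimum $x\wedge y$. It follows that $x\wedge y\in K^\circ$ whenever $x,y\in K^\circ$ are close to $P$.

We claim that $s_{n+1}$ touches the chord between $s_n$ and $b_n$. This is clear if the two cuts are parallel. If they are perpendicular, take $x\in K_{s_{n+1}}$ and $y$ on the chord. Then $x\wedge y$ lies both on the chord and on a side of $s_{n+1}$ parallel to it, which proves the claim. By (T) and induction, $s_n$ has value $\Lambda$ for all $n\ge m$.

\emph{Step 5: conclusion.} The empty word is good, so after a dilation of $K'$ we have $\lambda\equiv1$. Each inner cell of $K'$ is then the translate of the corresponding cell of $K$ by a vector $\tau_b$, which its descendants share. The cells that tile one side of a chord $I_c$ have the same order and the same lengths in both bodies. For each of them, on either side, $\tau_b$ is therefore the vector that carries $I_c$ onto $I_c'$.

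Two disjoint inner cells that touch do so along the chord of their last common ancestor, so they have the same vector. The set $K^\circ$ is connected and locally covered by finitely many inner cells. Hence all the $\tau_b$ agree, and $K'$ is a translate of $K$.
\end{proof}

\subsection{Classification and rotations}

\begin{theorem}\label{thm:shapes}
Let $\mathcal M$ be a family of planar convex bodies, and let $\mathcal S$ be any schedule.
\begin{enumerate}
\item If $(\mathcal M,\WS)$ embeds isometrically in some $\R^N$, then $\mathcal M$ meets at most countably many equivalence classes.
\item If $\mathcal M$ is connected in the Hausdorff metric, then $(\mathcal M,\WS)$ embeds isometrically in some $\R^N$ if and only if all members of $\mathcal M$ are equivalent. In that case $N=4$ suffices.
\end{enumerate}
\end{theorem}

\begin{proof}
Distances determine the Gram matrices of differences. So, by \eqref{eq:hilbert}, an embedding in $\R^N$ forces the functions $X_K$ to lie in an affine space of dimension at most $N$. If $\mathcal M$ met uncountably many classes, we could apply Lemma~\ref{lem:algebra} to a set of representatives. Proposition~\ref{prp:max} would then make two of them equivalent. This proves the first part.

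Now send each body to the equivalent body whose bounding box is $[0,1]^2$. This map is continuous in the Hausdorff metric. If $\mathcal M$ is connected and embeds, its image is a connected, at most countable metric space, hence a point. Conversely, each class embeds in $\R^4$, as noted before Theorem~\ref{thm:affine}.
\end{proof}

Let $R_t$ be the rotation by the angle $t$ about the origin, and let $S_t(x)=(x_1+tx_2,x_2)$.

\begin{corollary}\label{cor:rot}
Let $K$ be a convex body, and let $t$ range over an interval of positive length. With the distance $\WS$, the family $\{R_tK\}$ embeds isometrically in some $\R^N$ if and only if $K$ is a disk. The family $\{S_tK\}$ never does.
\end{corollary}

\begin{proof}
The rotations of a disk are translates of it, so they embed in $\R^2$. Conversely, suppose that one of the two families embeds. Its members are then equivalent by Theorem~\ref{thm:shapes}. Let $\Sigma(t)$ be their covariance matrices. The quantity $\Sigma_{11}\Sigma_{22}/\det\Sigma$ is constant on equivalence classes, and $\det\Sigma(t)$ is constant in both families. So $\Sigma_{11}(t)\Sigma_{22}(t)$ is a positive constant.

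For shears this is impossible, since $\Sigma_{22}$ is constant and $\Sigma_{11}$ is a nonconstant quadratic polynomial. For rotations both factors are real trigonometric polynomials. Their degrees add, so both are constant. The dilations relating the bodies $R_tK$ are therefore trivial, and these bodies are translates of each other. Hence $K$ is invariant under all small rotations about its barycenter, and it is a disk.
\end{proof}

In particular, if $K$ is not a disk, then for every $N$ any arc of rotations of $K$ contains $N+2$ shapes whose no-collision distances cannot be realized in $\R^N$.

\begin{remark}
All our results concern the exact distance. With finitely many cuts, the features of \cite{NN} are finite-dimensional by construction. We have proved Theorem~\ref{thm:exact} only for the quadratic cost, and Theorem~\ref{thm:shapes} only for uniform measures on planar convex bodies. We do not know whether Corollary~\ref{cor:rot} extends to general densities, with radial symmetry about the barycenter as the only exception.
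\end{remark}

\end{document}
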